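\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\TT}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\x}{\widehat{\bm x}}
\newcommand{\vA}{\bm A}
\newcommand{\vH}{\bm H}
\newcommand{\vb}{\bm b}
\newcommand{\vg}{\bm g}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
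\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}

\title[Sparse affine phase retrieval with an arbitrary bias]
{Sparse affine phase retrieval via $\ell_1$ minimization with an arbitrary bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In affine phase retrieval one observes $|\vA\vx_0+\vb|$, where the bias $\vb$ is known. The existing guarantees for $\ell_1$ minimization need a bias whose mass is spread over a constant fraction of the measurements. We treat every bias, for real and complex signals, with $O(k\log(\e n/k))$ Gaussian measurements and absolute constants. We show that, with high probability, $\ell_1$ minimization recovers all $k$-sparse signals exactly if and only if $\vb$ has at least $k$ nonzero entries in the real case, and at least $2k$ in the complex case. For noisy data and approximately sparse signals, it is always instance optimal up to a global phase. The recovery of the phase is governed by an explicit function of $\vb$, which gives the noise threshold in the real case and the noise amplification in the complex case. Lower bounds of the same form hold for every bias and every decoder.
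\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

Let $\F\in\{\R,\C\}$. We wish to recover a sparse or approximately sparse signal $\vx_0\in\F^n$ from
\[
\vy=\M(\vx_0)+\vw,\qquad \M(\vx):=|\vA\vx+\vb|.
\]
Here the matrix $\vA\in\F^{m\times n}$ and the bias $\vb\in\F^m$ are known, the modulus is taken entrywise, and the noise $\vw\in\R^m$ satisfies $\norm{\vw}_2\le\epsilon$. In holography, for example, $\vb$ is the reference wave. Following Huang, Sun and Xu \cite{HSX}, we consider the program
\begin{equation}\label{eq:prog}
\min_{\vx\in\F^n}\ \norm{\vx}_1\quad\text{s.t.}\quad\norm{\M(\vx)-\vy}_2\le\epsilon .
\end{equation}
If $\vb=0$, then the global phase of $\vx_0$ is lost. If $\vb$ is well spread and of constant norm, then \eqref{eq:prog} recovers sparse signals exactly \cite{HSX}. A reference may, however, be weak, very strong, uneven, or present in only a few measurements. For a Gaussian matrix with $m\gtrsim k\log(\e n/k)$ rows, we therefore ask:
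\begin{itemize}
\item[] {\bf Question} 1: For exactly which $\vb$ does \eqref{eq:prog} recover all $k$-sparse signals from noiseless data?
\item[] {\bf Question} 2: For a given $\vb$, how large is the error of \eqref{eq:prog} under noise, and can another decoder do better?
\end{itemize}

\subsection{Related Works}

\subsubsection{Phase retrieval}
For $\vb=0$, uniqueness and stability up to a global phase were studied in \cite{BCE,BCMN,EM}, among many others. At the minimal number of real measurements, stability is controlled by the least singular value over all square submatrices. Shmalo \cite{Shmalo} found the exact exponential rate of this quantity for Gaussian matrices of fixed aspect ratio. H\"aggblom \cite{Hag} independently treated the size relevant to phase retrieval, by a second moment argument over all minors. The same quantity appears in our problem when a real bias has exactly $k$ nonzero entries, and the rates in these papers are more precise than our estimates for that case.

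\subsubsection{Sparse phase retrieval}
For $\vb=0$ and $O(k\log(\e n/k))$ Gaussian measurements, exact recovery by \eqref{eq:prog} up to a global phase is due to Voroninski and Xu \cite{VX} for $\F=\R$, and to Xia and Xu \cite{XX21} for $\F=\C$. The instance optimal bound
\begin{equation}\label{eq:known}
\min_{|\omega|=1}\norm{\x-\omega\vx_0}_2\lesssim\epsilon+\frac{\sigma_k(\vx_0)_1}{\sqrt k}
\end{equation}
for a solution $\x$ was proved by Gao, Wang and Xu \cite{GWX} in the real case. Xia and Xu \cite{XX25} obtained it in both cases from a bi-Lipschitz condition on sparse vectors. Here $\sigma_k(\cdot)_p$ is the $\ell_p$ distance to the set of $k$-sparse vectors. The program is not convex. An efficient instance optimal algorithm for real signals, using $k^3$ measurements up to logarithmic factors, is given in \cite{CM}. We do not address computation.

\subsubsection{Affine phase retrieval}
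Minimal measurement numbers, and stability on compact sets with constants depending on $(\vA,\vb)$, were studied in \cite{GSWX}. See \cite{HX} for algorithms for non-sparse signals, and \cite{YHW} for a sparse recovery scheme with specially designed matrices.

The work closest to ours is \cite{HSX}. Its main real result \cite[Theorem 1.2]{HSX} assumes that
\begin{equation}\label{eq:old}
\alpha<\norm{\vb_I}_2<\beta\qquad\text{for all }I\subseteq[m]\text{ with }|I|\ge m/2 .
\end{equation}
It bounds $\norm{\x-\vx_0}_2$ by a multiple of $\epsilon+\sigma_k(\vx_0)_1/\sqrt k$, provided that the bound is less than $2$. The multiple and the number of measurements depend on $\alpha$ and $\beta$. In the complex case, \cite{HSX} proves exact recovery for a well spread sub-Gaussian bias. Its complex noise bound concerns exactly sparse signals and a different program, based on squared magnitudes.

\subsection{Our contributions}

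We call $\vA$ \emph{Gaussian} if its entries are independent with law $\mathcal N(0,1/m)$ for $\F=\R$, and $\mathcal N(0,\frac1{2m})+\iu\,\mathcal N(0,\frac1{2m})$ for $\F=\C$. The bias is fixed. A random bias independent of $\vA$ is covered by conditioning. For $1\le k\le n$ we put
\[
d:=\dim_\R\F,\qquad K:=dk,\qquad L_k:=k\log(\e n/k),\qquad \TT:=\{\omega\in\F:|\omega|=1\}.
\]
All constants $c,C>0$ are absolute. In particular, they do not depend on $\vb$.

Our first result extends \eqref{eq:known} from $\vb=0$ to every bias.

\begin{thm}\label{th:phase}
Let $\vb\in\F^m$ be arbitrary and let $\vA$ be Gaussian with $m\ge CL_k$. With probability at least $1-\e^{-cm}$, the following holds for all $\vx_0\in\F^n$ and all $\vw,\epsilon$ with $\norm{\vw}_2\le\epsilon$. For every solution $\x$ to \eqref{eq:prog} there is $\omega\in\TT$ such that
\[
\norm{\x-\omega\vx_0}_2+\norm{\M(\omega\vx_0)-\M(\vx_0)}_2\le C\Bigl(\epsilon+\frac{\sigma_k(\vx_0)_1}{\sqrt k}\Bigr).
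\]
\end{thm}

By \cite[Theorem 1.1]{HSX}, no decoder is instance optimal for the error $\norm{\x-\vx_0}_2$ when $\vb$ lies in the range of $\vA$. Theorem \ref{th:phase} shows that the global phase is the only obstruction. It also shows that \eqref{eq:prog} can return a wrong phase only when that phase fits the data nearly as well as the true one. The next quantity describes when this happens.

\begin{defn}\label{def:L}
Let $b_1^*\ge\dots\ge b_m^*$ be the moduli of the entries of $\vb$. For $R\ge0$ and $0\le t\le1$, set
\[
h_j(t):=\begin{cases}\min\{b_j^*,\,tR/\sqrt m\},&\F=\R,\\ t\min\{b_j^*,\,R/\sqrt m\},&\F=\C.\end{cases}
\]
The effective size of $\vb$ at signal norm $R$ and level $L\ge0$ is
\[
\Lambda_L(R):=\min\Bigl\{\Bigl(\sum_{j=K}^m h_j(t_j)^2\Bigr)^{1/2}:\ 0<t_j\le1,\ \sum_{j=K}^m\log\frac1{t_j}\le L\Bigr\}.
\]
\end{defn}

The $K-1$ largest entries are discarded because a signal with a given support can neutralize that many measurements. The budget $L\asymp L_k$ accounts for the choice of the support. For $\F=\C$, the minimization is the reverse water-filling problem of rate distortion theory \cite[Chapter 10]{CT}.

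For $R>0$, we have $\Lambda_L(R)>0$ if and only if $\norm{\vb}_0\ge K$. The definition also gives
\begin{equation}\label{eq:basic}
h_j(t)\ge t\,h_j(1),\qquad \Lambda_L(R)\le\min\{R,\norm{\vb}_2\},\qquad \Lambda_L(tR)\ge t\Lambda_L(R)
\end{equation}
for $0\le t\le1$. Since at most $\lfloor L\rfloor$ of the $t_j$ lie in $(0,1/\e]$,
\begin{equation}\label{eq:trim}
\e^{-2}\sum_{j\ge K+\lfloor L\rfloor}\min\Bigl\{b_j^*,\frac R{\sqrt m}\Bigr\}^2\le\Lambda_L(R)^2\le\sum_{j\ge K}\min\Bigl\{b_j^*,\frac R{\sqrt m}\Bigr\}^2 .
\end{equation}

Our upper bounds are stated in terms of
\[
\eta_k:=\epsilon+\sigma_k(\vx_0)_2+\sigma_k(\vx_0)_1/\sqrt k .
\]
For $k$-sparse signals, $\eta_k=\epsilon$. The middle term is removed by doubling $k$: the standard inequality $\sigma_{2k}(\vx_0)_2\le\sigma_k(\vx_0)_1/\sqrt k$ gives
\begin{equation}\label{eq:double}
\eta_{k'}\le\epsilon+2\sigma_k(\vx_0)_1/\sqrt k,\qquad k':=\min\{2k,n\}.
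\end{equation}
Our lower bounds concern the error of the best decoder,
\[
\mathcal E(R,\epsilon):=\inf_{\Delta}\ \sup_{\norm{\vx_0}_0\le k,\ \norm{\vx_0}_2=R}\ \sup_{\norm{\vw}_2\le\epsilon}\norm{\Delta(\M(\vx_0)+\vw)-\vx_0}_2 ,
\]
where $\Delta:\R^m\to\F^n$ may depend on $\vA,\vb,k,R$ and $\epsilon$. The zero decoder shows that $\mathcal E(R,\epsilon)\le R$.

\subsubsection{Real case}
Here $\Lambda$ is a noise threshold. Below it, \eqref{eq:prog} has the accuracy known for linear measurements. Above it, no decoder improves on the zero decoder.

\begin{thm}\label{th:real}
Let $\F=\R$, let $\vb\in\R^m$ be arbitrary, and let $\vA$ be Gaussian.
\begin{itemize}
\item[(i)] Let $CL_k\le L\le m$. With probability at least $1-\e^{-cL}$, for all $\vx_0\in\R^n$ and all $\vw,\epsilon$ with $\norm{\vw}_2\le\epsilon$, every solution $\x$ to \eqref{eq:prog} satisfies
\[
\norm{\x-\vx_0}_2\le\begin{cases}C\eta_k,&\text{if }\eta_k<c\Lambda_L(R),\\ C\eta_k+2R,&\text{otherwise},\end{cases}\qquad R:=\norm{\vx_0}_2 .
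\]
\item[(ii)] Let $n\ge2k$, $m\ge k$ and $R>0$. With probability at least $0.9$,
\[
\mathcal E(R,\epsilon)=R\qquad\text{for all }\epsilon\ge C\Lambda_{cL_k}(R).
\]
\end{itemize}
\end{thm}

Part (a) of the following corollary answers Question 1.

\begin{cor}\label{cor:real}
Let $\F=\R$ and let $\vA$ be Gaussian with $m\ge CL_k$.
\begin{itemize}
\item[(a)] If $\norm{\vb}_0\ge k$, then with probability at least $1-\e^{-cm}$ every $k$-sparse $\vx_0$ is the unique solution to \eqref{eq:prog} with $\epsilon=0$. If $\norm{\vb}_0<k$, then for every matrix $\vA$ the map $\M$ fails to be injective on $k$-sparse vectors.
\item[(b)] Suppose that $\norm{\vb_I}_2\ge\alpha>0$ whenever $|I|\ge m/2$. With probability at least $1-\e^{-cm}$, for all $\vx_0$ and all $\norm{\vw}_2\le\epsilon$,
\[
\norm{\x-\vx_0}_2\le C\Bigl(\epsilon+\frac{\sigma_k(\vx_0)_1}{\sqrt k}\Bigr)\qquad\text{provided}\quad\epsilon+\frac{\sigma_k(\vx_0)_1}{\sqrt k}\le c\alpha .
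\]
\end{itemize}
\end{cor}

Up to the values of the constants, part (b) contains \cite[Theorem 1.2]{HSX}. The upper bound in \eqref{eq:old} is not needed, and neither the number of measurements nor the error constant depends on $\alpha$.

\subsubsection{Complex case}
Now the phase varies continuously, and the threshold is replaced by the amplification factor $R/\Lambda\ge1$. The minima below are read as $1$ when the denominator vanishes.

\begin{thm}\label{th:complex}
Let $\F=\C$, let $\vb\in\C^m$ be arbitrary, and let $\vA$ be Gaussian.
\begin{itemize}
\item[(i)] Let $CL_k\le L\le m$. With probability at least $1-\e^{-cL}$, for all $\vx_0\in\C^n$ and all $\vw,\epsilon$ with $\norm{\vw}_2\le\epsilon$, every solution $\x$ to \eqref{eq:prog} satisfies
\[
\norm{\x-\vx_0}_2\le C\eta_k+CR\min\Bigl\{1,\frac{\eta_k}{\Lambda_L(R)}\Bigr\},\qquad R:=\norm{\vx_0}_2 .
\]
\item[(ii)] Let $n\ge2k$, $m\ge2k$ and $R>0$. With probability at least $0.9$,
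\[
\mathcal E(R,\epsilon)\ge cR\min\Bigl\{1,\frac{\epsilon}{\Lambda_{cL_k}(R)}\Bigr\}\qquad\text{for all }\epsilon\ge0 .
\]
\end{itemize}
\end{thm}

When $\eta_k\le R$, the second term in (i) dominates the first, so the two bounds have the same form.

\begin{cor}\label{cor:complex}
Let $\F=\C$ and let $\vA$ be Gaussian with $m\ge CL_k$.
\begin{itemize}
\item[(a)] If $\norm{\vb}_0\ge2k$, then with probability at least $1-\e^{-cm}$ every $k$-sparse $\vx_0$ is the unique solution to \eqref{eq:prog} with $\epsilon=0$. If $\norm{\vb}_0<2k$, then for every matrix $\vA$ the map $\M$ fails to be injective on $k$-sparse vectors.
\item[(b)] Suppose that $\norm{\vb_I}_2\ge\alpha>0$ whenever $|I|\ge m/2$. With probability at least $1-\e^{-cm}$, for all $\vx_0$ and all $\norm{\vw}_2\le\epsilon$,
\[
\norm{\x-\vx_0}_2\le C\Bigl(1+\frac{\norm{\vx_0}_2}\alpha\Bigr)\Bigl(\epsilon+\frac{\sigma_k(\vx_0)_1}{\sqrt k}\Bigr).
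\]
\end{itemize}
\end{cor}

\begin{rem}
It is asked in \cite[Remark 1.8]{HSX}, in the setting of squared magnitudes, whether $\norm{\x-\vx_0}_2$ has a stable bound for complex signals. Theorem \ref{th:complex} settles the corresponding question for \eqref{eq:prog}. For $k$-sparse signals, a bound linear in $\epsilon$ holds as soon as $\norm{\vb}_0\ge2k$. By \eqref{eq:basic}, its constant must grow at least like $\norm{\vx_0}_2/\norm{\vb}_2$, whatever the decoder.
\end{rem}

\begin{rem}
Suppose that $\vb$ has $K-1+r$ nonzero entries, all of modulus $\lambda$, where $r\ge1$. For $\F=\C$, the AM--GM inequality gives
\[
\Lambda_L(R)=\sqrt r\,\e^{-L/r}\min\{\lambda,R/\sqrt m\}.
\]
For $\F=\R$, at most $r/2$ of the $t_j$ are less than $\e^{-2L/r}$, so
\[
\sqrt{r/2}\,\min\{\lambda,\e^{-2L/r}R/\sqrt m\}\le\Lambda_L(R)\le\sqrt r\,\min\{\lambda,\e^{-L/r}R/\sqrt m\}.
\]
Thus exact recovery begins at $r=1$, but a loss exponential in $L_k/r$ remains however large $\lambda$ is.

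Our upper and lower bounds use different constant multiples of $L_k$. In this example they therefore determine the order of the exponent, and not its leading constant. They agree up to a constant factor when $r\gtrsim L_k$. The same is true under \eqref{eq:old} with $\alpha\asymp\beta$, where $\Lambda\asymp\min\{\alpha,R\}$. It is also true for every real bias once $R$ is large, since then $\Lambda_L(R)=\sigma_{k-1}(\vb)_2$.
\end{rem}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$ and $\dist(\vx,\vx')=\min_{\omega\in\TT}\norm{\vx-\omega\vx'}_2$. The number of nonzero entries of $\vx$ is $\norm{\vx}_0$. The space of vectors supported in $S$ is $\F^S$, and $\vx_S$ is the projection of $\vx$ onto it. The rows of $\sqrt m\vA$ are denoted by $\vg_1,\dots,\vg_m$, so that $\E|\vg_j\vx|^2=\norm{\vx}_2^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Constants without subscripts may change from line to line, and none has been optimized. Since $m$ and $L$ exceed a large constant in the upper bounds, constant factors in front of $\e^{-cm}$ and $\e^{-cL}$ are absorbed by decreasing $c$. We often use that $\norm{\M(\vx)-\M(\vx')}_2\le\norm{\vA(\vx-\vx')}_2$.

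\section{Proof of Theorem \ref{th:phase}}

The proofs in \cite{HSX} rest on restricted isometry properties of the matrix $[\vA\ \vb]$, which fail for a general bias. We use instead a lower Lipschitz bound that does not depend on $\vb$. Its proof is an application of the small-ball method \cite{KM}.

\begin{lem}\label{lem:lip}
Let $\vb\in\F^m$, $1\le s\le n$ and $m\ge Cs\log(\e n/s)$. Put $\kappa=1/2304$. With probability at least $1-\e^{-cm}$,
\[
\norm{\M(\vx)-\M(\vx')}_2\ge\kappa\dist(\vx,\vx')\qquad\text{for all $s$-sparse }\vx,\vx' .
\]
\end{lem}

\begin{proof}
By continuity, it suffices to treat pairs with rational real and imaginary parts and $\dist(\vx,\vx')>0$. Put $\nu_j=\sqrt m\,b_j$, $\varrho^2=\norm{\vx}_2^2+\norm{\vx'}_2^2$, $\bm X=\vx\vx^*-\vx'(\vx')^*$, and
\[
Q_j:=|\vg_j\vx+\nu_j|^2-|\vg_j\vx'+\nu_j|^2=\vg_j\bm X\vg_j^*+2\re\bigl(\overline{\nu_j}\,\vg_j(\vx-\vx')\bigr).
\]
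The two terms on the right are orthogonal in $L^2$, since one is even and the other is odd in $\vg_j$. The first has variance $(2/d)\norm{\bm X}_F^2$, as one sees by diagonalizing $\bm X$. The second has variance $(4/d)|\nu_j|^2\norm{\vx-\vx'}_2^2$. Hence
\[
\E Q_j^2\ge V_j:=\norm{\bm X}_F^2+2|\nu_j|^2\norm{\vx-\vx'}_2^2 .
\]
Since $\dist(\vx,\vx')^2=\varrho^2-2|\ip{\vx}{\vx'}|$, we have
\[
\norm{\bm X}_F^2=\norm{\vx}_2^4+\norm{\vx'}_2^4-2|\ip{\vx}{\vx'}|^2\ge\tfrac12\bigl(\varrho^4-4|\ip{\vx}{\vx'}|^2\bigr)\ge\tfrac12\varrho^2\dist(\vx,\vx')^2 .
\]
Therefore $V_j\ge\frac12(\varrho^2+|\nu_j|^2)\dist(\vx,\vx')^2$.

Let $E_j(\vx,\vx')$ be the event that
\begin{equation}\label{eq:event}
Q_j^2\ge V_j/4\qquad\text{and}\qquad|\vg_j\vx|^2+|\vg_j\vx'|^2\le288\varrho^2 .
\end{equation}
By Lemma \ref{lem:pz} and Markov's inequality, its probability is at least $\frac1{144}-\frac1{288}=\frac1{288}$. On this event,
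\[
\bigl(|\vg_j\vx+\nu_j|+|\vg_j\vx'+\nu_j|\bigr)^2\le4\bigl(|\vg_j\vx|^2+|\vg_j\vx'|^2+2|\nu_j|^2\bigr)\le1152(\varrho^2+|\nu_j|^2).
\]
When we divide $Q_j^2$ by the left side, the factor $\varrho^2+|\nu_j|^2$ cancels. We obtain
\begin{equation}\label{eq:coord}
\bigl||\vg_j\vx+\nu_j|-|\vg_j\vx'+\nu_j|\bigr|\ge\dist(\vx,\vx')/96 .
\end{equation}

Fix $\vA$ and two supports of size $s$. The conditions \eqref{eq:event} for $j\in[m]$ are $2m$ polynomial inequalities of degree at most $4$ in $2ds$ real variables. By Lemma \ref{lem:warren}, the number $\Pi$ of possible indicator vectors of $(E_j(\vx,\vx'))_{j\le m}$, over all $s$-sparse pairs, satisfies
\[
\log\Pi\le2s\log(\e n/s)+4s\log(32\e m/s).
\]
For large $C$, Lemma \ref{lem:count} applies with $p=1/288$. So, with probability at least $1-\e^{-cm}$, every pair satisfies \eqref{eq:coord} for at least $m/576$ indices. Summing the squares and dividing by $m$ completes the proof.
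\end{proof}

The next step is the cone argument of \cite{CRT}, as adapted to bi-Lipschitz phaseless maps in \cite{XX25}. We also keep track of the measurements of the rotated signal.

\begin{lem}\label{lem:cone}
Let $\vb\in\F^m$ and $m\ge CL_k$. With probability at least $1-\e^{-cm}$, the following holds for all $\vx_0$, all $\norm{\vw}_2\le\epsilon$ and all solutions $\x$ to \eqref{eq:prog}. Let $S$ index $k$ largest entries of $\vx_0$ in modulus, and let $\vu=(\vx_0)_S$. Then $\norm{\vA(\vx_0-\vu)}_2\le2\eta_k$, and there is $\omega\in\TT$ with
\begin{equation}\label{eq:key}
\norm{\x-\omega\vu}_2\le C_1\eta_k,\qquad\norm{\M(\omega\vu)-\M(\vu)}_2\le C_1\eta_k .
\end{equation}
\end{lem}

\begin{proof}
Put $a=(4/\kappa)^2$ and $s=\min\{(a+1)k,n\}$. We work on the event that Lemma \ref{lem:lip} holds and that $\norm{\vA\bm z}_2\le2\norm{\bm z}_2$ for all $s$-sparse $\bm z$ (Lemma \ref{lem:gauss}). If a vector $\bm z$ is split into blocks $\bm z_1,\bm z_2,\dots$ of length $l$ in order of decreasing modulus, then $\norm{\bm z_{i+1}}_2\le\norm{\bm z_i}_1/\sqrt l$. Hence
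\begin{equation}\label{eq:blocks}
\sum_{i\ge2}\norm{\bm z_i}_2\le\norm{\bm z}_1/\sqrt l .
\end{equation}
With $\bm z=\vx_0-\vu$ and $l=k$, this gives $\norm{\vA(\vx_0-\vu)}_2\le2(\eta_k-\epsilon)$. Both $\x$ and $\vx_0$ are feasible, so
\begin{equation}\label{eq:tube}
\norm{\M(\x)-\M(\vu)}_2\le2\eta_k .
\end{equation}

Let $T$ index the $ak$ largest entries of $\x$ outside $S$, or all of them if there are fewer. Put $\vv=\x_{S\cup T}$, and choose $\omega\in\TT$ with $D:=\norm{\vv-\omega\vu}_2=\dist(\vv,\vu)$. From $\norm{\x}_1\le\norm{\vx_0}_1$ we get
\[
\norm{\x_{S^c}}_1\le\norm{\omega\vu}_1-\norm{\x_S}_1+\sigma_k(\vx_0)_1\le\sqrt k\,(D+\eta_k).
\]
Applying \eqref{eq:blocks} with $\bm z=\x_{S^c}$ and $l=ak$ yields
\begin{equation}\label{eq:tail}
\norm{\x-\vv}_2\le\frac\kappa4(D+\eta_k),\qquad\norm{\vA(\x-\vv)}_2\le\frac\kappa2(D+\eta_k).
\end{equation}
By Lemma \ref{lem:lip}, \eqref{eq:tube} and \eqref{eq:tail},
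\[
\kappa D\le\norm{\M(\vv)-\M(\vu)}_2\le2\eta_k+\frac\kappa2(D+\eta_k).
\]
Thus $D\le5\eta_k/\kappa$. As $\vv-\omega\vu$ is $s$-sparse, \eqref{eq:tail} now shows that $\norm{\x-\omega\vu}_2$ and $\norm{\vA(\x-\omega\vu)}_2$ are at most $C\eta_k$. Together with \eqref{eq:tube}, this gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:phase}]
Apply Lemma \ref{lem:cone} with $k'=\min\{2k,n\}$ in place of $k$, noting that $L_{k'}\le2L_k$. Since $\norm{\vx_0-\vu}_2\le\eta_{k'}$ and $\norm{\vA(\vx_0-\vu)}_2\le2\eta_{k'}$, we may replace $\vu$ by $\vx_0$ in \eqref{eq:key} if we replace $C_1$ by $C_1+4$. The theorem follows from \eqref{eq:double}.
\end{proof}

\section{Proof of Theorem \ref{th:real} and Theorem \ref{th:complex}}

We may permute the rows of $[\vA\ \vb]$ and multiply them by fixed elements of $\TT$. This preserves the law of $\vA$ and only permutes the entries of $\M$. So we assume from now on that $b_j=b_j^*$ for all $j$. Define
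\[
\chi(z):=z\quad(\F=\R),\qquad\chi(z):=\im z\quad(\F=\C).
\]
If $|S|=k$ and $\F^S$ is identified with $\R^K$, then $\vx\mapsto\chi(\vg_j\vx)$ is a real linear functional with independent $\mathcal N(0,1/d)$ coefficients.

Let $\vx$ be a unit vector and $R>0$. Write $z_j=\vg_j\vx$ and $\mu_j=\sqrt m\,b_j/R$. In the real case,
\begin{equation}\label{eq:idR}
|\M(R\vx)_j-\M(-R\vx)_j|=\frac{2R}{\sqrt m}\min\{|z_j|,\mu_j\}.
\end{equation}
In the complex case, put $\delta_j(\phi)=|\M(R\e^{\iu\phi}\vx)_j-\M(R\e^{-\iu\phi}\vx)_j|$. Taking the difference of the squares gives
\begin{equation}\label{eq:idC}
\delta_j(\phi)=\frac R{\sqrt m}\cdot\frac{4\mu_j\,|\sin\phi|\,|\im z_j|}{|\e^{\iu\phi}z_j+\mu_j|+|\e^{-\iu\phi}z_j+\mu_j|},
\end{equation}
where $0/0=0$. Since $|\e^{\pm\iu\phi}z_j+\mu_j|=|z_j+\e^{\mp\iu\phi}\mu_j|$, the triangle inequality also gives
\begin{equation}\label{eq:triC}
\delta_j(\phi)\le\frac{2R}{\sqrt m}|\sin\phi|\min\{|z_j|,\mu_j\}.
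\end{equation}

\subsection{Proof of the upper bounds}

For a unit vector $\vx$, set
\[
\tau_j(\vx):=\frac{|\chi(\vg_j\vx)|}{1+|\vg_j\vx|}\in[0,1).
\]
A $k$-sparse vector can make $K-1$ of these numbers vanish. The following lemma is the main step of the proof. It bounds the product of the others from below after exactly $K-1$ indices are removed.

\begin{lem}\label{lem:log}
Let $N$ be an integer with $CL_k\le N\le m$. With probability at least $1-2\e^{-cN}$, for every $k$-sparse unit vector $\vx$ there is $J\subset[N]$ with $|J|=K-1$ and
\[
\sum_{j\in[N]\setminus J}\log\frac1{\tau_j(\vx)}\le20N .
\]
\end{lem}

\begin{proof}
Write $\gamma_j(\vx)=\chi(\vg_j\vx)$. We first treat the vertices of the hyperplane arrangement defined by the $\gamma_j$, and then use convexity on its cells.

Almost surely, for every $S$ with $|S|=k$, any $K$ of the functionals $\gamma_1,\dots,\gamma_N$ are linearly independent on $\F^S$. For $J\subset[N]$ with $|J|=K-1$, let $\vv_{S,J}\in\F^S$ be a unit vector annihilated by $\gamma_j$ for all $j\in J$. It is unique up to sign. Given the rows in $J$, the numbers $\gamma_j(\vv_{S,J})$ with $j\notin J$ are independent $\mathcal N(0,1/d)$ variables. Such a variable $\gamma$ has density at most $\pi^{-1/2}$, so
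\[
\E\exp\bigl(\tfrac12\log_+(1/|\gamma|)\bigr)\le1+\frac2{\sqrt\pi}\int_0^1(t^{-1/2}-1)\,dt<\e .
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:vertex}
\sum_{j\in[N]\setminus J}\log_+\frac1{|\gamma_j(\vv_{S,J})|}\le8N
\end{equation}
fails with probability at most $\e^{-3N}$. There are at most $\binom nk2^N\le\e^N$ pairs $(S,J)$. So, by Lemma \ref{lem:gauss} and the Cauchy--Schwarz inequality, we may assume that \eqref{eq:vertex} holds for all pairs and that
\begin{equation}\label{eq:l1}
\sum_{j\le N}\log(1+|\vg_j\vx|)\le\sum_{j\le N}|\vg_j\vx|\le2N
\end{equation}
for all $k$-sparse unit vectors $\vx$.

Let $\vx\in\F^S$ be a unit vector, and choose signs $s_j$ with $s_j\gamma_j(\vx)\ge0$. The polyhedral cone $\{\vv\in\F^S:s_j\gamma_j(\vv)\ge0\text{ for all }j\le N\}$ contains no line. It is therefore generated by its extreme rays, and on each of them $K-1$ constraints are active. Thus $\vx=\sum_i\lambda_i\vv_i$, where $\lambda_i\ge0$ and the vectors $\vv_i=\pm\vv_{S,J_i}$ lie in the cone. The triangle inequality gives $\sum_i\lambda_i\ge1$. With $p_i=\lambda_i/\sum_l\lambda_l$, we have
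\[
|\gamma_j(\vx)|=\sum_i\lambda_i|\gamma_j(\vv_i)|\ge\sum_ip_i|\gamma_j(\vv_i)|\qquad(j\le N).
\]
For $r>0$, the function $t\mapsto(1-t/r)_+$ is convex and nonincreasing. Hence
\begin{equation}\label{eq:convex}
\sum_{j\le N}\Bigl(1-\frac{|\gamma_j(\vx)|}r\Bigr)_+\le K-1+F(r),
\end{equation}
where
\[
F(r):=\sum_ip_i\sum_{j\in[N]\setminus J_i}\Bigl(1-\frac{|\gamma_j(\vv_i)|}r\Bigr)_+ .
\]
Since $\int_0^1(1-t/r)_+\,dr/r\le\log_+(1/t)$, the bound \eqref{eq:vertex} gives $\int_0^1F(r)\,dr/r\le8N$.

Let $a_1\le\dots\le a_N$ be the numbers $|\gamma_j(\vx)|$, $j\le N$, in increasing order. For $K\le j\le N$, put $r_j=2ja_j/(j-K+1)$. If $r\ge r_j$, then the left side of \eqref{eq:convex} is at least
\[
j(1-a_j/r)\ge j-(j-K+1)/2,
\]
and so $j-K+1\le2F(r)$. Consequently $\#\{j\ge K:r_j\le r\}\le2F(r)$, and
\[
\sum_{j=K}^N\log_+\frac1{r_j}=\int_0^1\#\{j\ge K:r_j\le r\}\,\frac{dr}r\le16N .
\]
In particular, $a_K>0$. Moreover, $r_j\ge a_j$ and $\prod_{j=K}^N(r_j/a_j)=2^{N-K+1}\binom N{K-1}\le4^N$. It follows that $\sum_{j=K}^N\log_+(1/a_j)\le18N$. Let $J$ consist of the indices that give $a_1,\dots,a_{K-1}$, and add \eqref{eq:l1}.
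\end{proof}

\begin{lem}\label{lem:orbit}
Let $CL_k\le L\le m$. With probability at least $1-\e^{-cL}$, for all $k$-sparse $\vu$ and all $\omega\in\TT$,
\[
\norm{\M(\omega\vu)-\M(\vu)}_2\ge c\,|\omega-1|\,\Lambda_L(\norm{\vu}_2).
\]
\end{lem}

\begin{proof}
Put $N=\lfloor L/20\rfloor$. For large $C$ we have $N\ge4K$. By a union bound, with probability at least $1-\e^{-cL}$, Lemma \ref{lem:log} holds with every integer $N'\in[N,m]$ in place of $N$. We work on this event.

We may assume that $R:=\norm{\vu}_2>0$ and $\omega\ne1$. In the real case, take $\vx=\vu/R$. In the complex case, write $\omega=\e^{2\iu\phi}$ and take $\vx=\e^{\iu\phi}\vu/R$, so that $|\omega-1|=2|\sin\phi|$. In both cases, with $\tau_j=\tau_j(\vx)$,
\[
|\M(\omega\vu)_j-\M(\vu)_j|\ge|\omega-1|\,h_j(\tau_j).
\]
For $\F=\R$ this follows from \eqref{eq:idR}. For $\F=\C$ it follows from \eqref{eq:idC}, whose denominator is at most $2(1+|z_j|)\max\{1,\mu_j\}$. It remains to show that $W:=\sum_{j\le m}h_j(\tau_j)^2$ is at least $c\Lambda_L(R)^2$.

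Let $J\subset[N]$ be given by Lemma \ref{lem:log}, and list $[N]\setminus J$ as $j_K<\dots<j_N$. Then $j_i\le i$. Put $t_i=\tau_{j_i}$ for $K\le i\le N$, and $t_i=1$ for $i>N$. This sequence is admissible in Definition \ref{def:L}. Since $h_j(t)$ is nonincreasing in $j$,
\[
\sum_{i=K}^Nh_i(t_i)^2\le\sum_{i=K}^Nh_{j_i}(\tau_{j_i})^2\le W .
\]
Next, let $G=\{j:\tau_j\ge\e^{-80}\}$. For $N\le N'\le m$, Lemma \ref{lem:log} shows that at most $K-1+N'/4\le N'/2$ elements of $[N']$ lie outside $G$. Hence $2|G\cap[N']|\ge(N'-N)_+$ for every $N'\in[m]$. Summation by parts against the nonincreasing sequence $h_j(1)^2$, followed by \eqref{eq:basic}, gives
\[
\sum_{j>N}h_j(1)^2\le2\sum_{j\in G}h_j(1)^2\le2\e^{160}W .
\]
Adding the last two estimates, we get $\Lambda_L(R)^2\le(1+2\e^{160})W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}(i) and Theorem \ref{th:complex}(i)]
We work on the events of Lemmas \ref{lem:cone} and \ref{lem:orbit}. Let $\vu$ and $\omega$ be as in \eqref{eq:key}. Since $\norm{\vu}_2\le R$ and $\norm{\vx_0-\vu}_2\le\eta_k$,
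\begin{equation}\label{eq:final}
\norm{\x-\vx_0}_2\le(C_1+1)\eta_k+|\omega-1|R .
\end{equation}
Thus the error is always at most $C\eta_k+2R$. This proves both statements when $\eta_k\ge\Lambda_L(R)/2$.

Otherwise, \eqref{eq:basic} gives $\eta_k<R/2$. Then $\norm{\vu}_2\ge R/2$ and $\Lambda_L(\norm{\vu}_2)\ge\Lambda_L(R)/2$. By Lemma \ref{lem:orbit} and \eqref{eq:key},
\[
|\omega-1|\le C_2\,\eta_k/\Lambda_L(R).
\]
For $\F=\C$, we insert this into \eqref{eq:final}. For $\F=\R$, we have $\omega=\pm1$, so $\omega=1$ as soon as $\eta_k<\Lambda_L(R)/C_2$.
\end{proof}

\subsection{Proof of the lower bounds}

We construct a sparse signal whose phase has little effect on the data. On each support there is a direction that neutralizes the $K-1$ largest entries of $\vb$. We show that these directions are nearly orthogonal. The second moment method over supports, which is used in \cite{Hag} for square minors, then provides one of them that is also unfavorable for the other rows.

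Let $q=\lfloor n/k\rfloor\ge2$, and note that $L_k\le4k\log q$. Fix $k$ disjoint blocks of size $q$ in $[n]$. Let $\mathcal S$ be the family of sets consisting of one index from each block. For $S\in\mathcal S$, let $\vx^S\in\F^S$ be a unit vector with
\begin{equation}\label{eq:kernel}
\chi(\vg_j\vx^S)=0\qquad(1\le j<K).
\end{equation}
Almost surely it is determined up to sign by the first $K-1$ rows, and the sign plays no role below. Up to sign, it is uniform on the unit sphere of $\F^S$. Hence $\E\norm{\vx^S}_4^4\le3/k$. We call $S$ \emph{flat} if $\norm{\vx^S}_4^4\le300/k$. Each $S$ is flat with probability at least $0.99$.

\begin{lem}\label{lem:overlap}
Let $S,S'$ be uniform on $\mathcal S$, independent of each other and of $\vA$. Put $\rho=|\ip{\vx^S}{\vx^{S'}}|$ if both sets are flat, and $\rho=0$ otherwise. Then
\[
\PP(\rho\ge t)\le C_3\exp(-c_3L_kt^2)\qquad(0<t\le1).
\]
\end{lem}

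\begin{proof}
Let $T=S\cap S'$. Its size $l$ is binomial with parameters $k$ and $1/q$. For $\theta\ge q^{-1/2}$ we have $\theta q\ge\sqrt q\ge\sqrt2$, and the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\PP(l\ge\theta k)\le\exp\Bigl(-\theta k\Bigl(\log(\theta q)-1+\frac1{\theta q}\Bigr)\Bigr)\le\e^{-c\theta L_k}.
\end{equation}
Here we used that $\log y-1+1/y\ge c\log y$ for $y\ge\sqrt2$. If $S$ is flat, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flat}
\norm{(\vx^S)_T}_2^2\le\sqrt{300\,l/k},
\end{equation}
and likewise for $S'$. Hence $\rho^2\le300\,l/k$.

{\bf Case 1: $t^2\ge300q^{-1/2}$.} The claim follows from \eqref{eq:chernoff} with $\theta=t^2/300$.

{\bf Case 2: $t^2<300q^{-1/2}$.} By \eqref{eq:chernoff}, the event $l\ge q^{-1/2}k$ has probability at most $\e^{-cL_kt^2}$. Also, $\rho=0$ if $l=0$. So we may fix $S,S'$ with $1\le l<q^{-1/2}k$.

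For $V\subset[n]$, let $\vH_V$ be the real $(K-1)\times d|V|$ matrix of the functionals $\sqrt d\,\chi(\vg_j\,\cdot)$, $j<K$, on $\F^V$. Its entries are independent standard normal variables. We have $dl\le K-1$ and $dl\le K/\sqrt2$. If $K\ge10$, then $\sqrt{K-1}-\sqrt{dl}\ge\sqrt K/10$, so Lemma \ref{lem:gauss} yields
\begin{equation}\label{eq:smin}
\PP\bigl(s_{\min}(\vH_T)<\sqrt K/20\bigr)\le2\e^{-K/800}\le2\e^{-cL_kt^2}.
\end{equation}
For $K<10$ the first inequality is trivial. The second holds because $L_kt^2\le1200\,kq^{-1/2}\log q\le Ck$.

Let $U=S\setminus T$, and let $\bm P$ be the orthogonal projection onto the range of $\vH_T$. The kernel of $(\bm I-\bm P)\vH_U$ is almost surely a line. Let $\vv$ be a unit vector on this line, and put $\bm\xi=\vH_T^\dagger\bm P\vH_U\vv$, where $\dagger$ denotes the pseudoinverse. Then $\vH_T\bm\xi=\vH_U\vv$. Therefore, in $\F^T\oplus\F^U$,
\[
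\vx^S=\pm\frac{(-\bm\xi,\vv)}{(1+\norm{\bm\xi}_2^2)^{1/2}},\qquad\text{and so}\qquad\rho\le|\ip{\bm\xi}{(\vx^{S'})_T}| .
\]
Condition on $\vH_{S'}$, which determines $\vH_T$, $\bm P$ and $\vx^{S'}$. Since $U\cap S'=\emptyset$, the matrices $\bm P\vH_U$ and $(\bm I-\bm P)\vH_U$ are then independent Gaussian matrices, and $\vv$ depends only on the second. So $\bm\xi$ is a centered Gaussian vector in $\R^{dl}$ with covariance $(\vH_T^{\mathrm T}\vH_T)^{-1}$. Suppose that $S'$ is flat and $s_{\min}(\vH_T)\ge\sqrt K/20$. By \eqref{eq:flat}, the real and imaginary parts of $\ip{\bm\xi}{(\vx^{S'})_T}$ are centered Gaussian variables with variance at most
\[
\frac{400}K\sqrt{\frac{300\,l}k}\le\frac C{kq^{1/4}}\le\frac C{L_k}.
\]
The conditional probability of $\rho\ge t$ is thus at most $4\e^{-cL_kt^2}$. Together with \eqref{eq:smin}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}(ii) and Theorem \ref{th:complex}(ii)]
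Let $L=c_0L_k$, where the small constant $c_0$ is chosen below. Let $(t_j)_{j\ge K}$ attain the minimum $\Lambda:=\Lambda_L(R)$, and put $I=\{j\ge K:t_j\le1/\e\}$. Then $|I|\le L$. For $j\in I$, define
\[
B_j:=\begin{cases}[-t_j,t_j],&\F=\R,\\ \{z:|\im z|\le t_j,\ \alpha_j\le|\re z|\le\alpha_j+1\},&\F=\C,\end{cases}
\]
where $\alpha_j=0$ if $\mu_j\ge4$, and $\alpha_j=6$ otherwise. Then $B_j=-B_j$, and $|z|\le8$ on $B_j$. In the complex case, the choice of $\alpha_j$ ensures that
\begin{equation}\label{eq:away}
\bigl||z|-\mu_j\bigr|\ge\tfrac12\max\{1,\mu_j\}\qquad(z\in B_j).
\end{equation}
We claim that, with probability at least $0.95$,
\begin{equation}\label{eq:claim}
\text{there is $S\in\mathcal S$ with $\vg_j\vx^S\in B_j$ for all $j\in I$.}
\end{equation}

Assume the claim, and let $\vx=\vx^S$ for the first such $S$ in a fixed order. This choice is independent of the rows indexed by $I':=\{K,\dots,m\}\setminus I$. Conditionally on the other rows, \eqref{eq:basic} gives
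\[
\E\sum_{j\in I'}\frac{R^2}m\min\{|z_j|,\mu_j\}^2\le\sum_{j\in I'}h_j(1)^2\le\e^2\sum_{j\in I'}h_j(t_j)^2\le\e^2\Lambda^2 .
\]
By Markov's inequality, the sum on the left is at most $20\e^2\Lambda^2$ with conditional probability at least $0.95$. By \eqref{eq:idR} and \eqref{eq:triC}, this controls the rows in $I'$. For $j<K$, the expressions \eqref{eq:idR} and \eqref{eq:idC} vanish by \eqref{eq:kernel}. For $j\in I$, the expression \eqref{eq:idR} is at most $2h_j(t_j)$. In the complex case, \eqref{eq:away} shows that the denominator in \eqref{eq:idC} is at least $\max\{1,\mu_j\}$, so $\delta_j(\phi)\le4|\sin\phi|\,h_j(t_j)$. Hence, with probability at least $0.9$,
\begin{align*}
\norm{\M(R\vx)-\M(-R\vx)}_2&\le C\Lambda&&(\F=\R),\\
\norm{\M(R\e^{\iu\phi}\vx)-\M(R\e^{-\iu\phi}\vx)}_2&\le C|\sin\phi|\,\Lambda\quad\text{for all }\phi&&(\F=\C).
\end{align*}

If two signals satisfy $\norm{\M(\vu)-\M(\vu')}_2\le2\epsilon$, then both can produce the data $\frac12(\M(\vu)+\M(\vu'))$. So every decoder has error at least $\frac12\norm{\vu-\vu'}_2$ on one of them. For $\F=\R$, the pair $\pm R\vx$ gives $\mathcal E(R,\epsilon)\ge R$ when $\epsilon\ge C\Lambda$. For $\F=\C$, the pair $R\e^{\pm\iu\phi}\vx$ with $\sin\phi=\min\{1,\epsilon/(C\Lambda)\}$ gives $\mathcal E(R,\epsilon)\ge R\sin\phi$. These are the two assertions.

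We now prove the claim \eqref{eq:claim}. It is trivial if $I=\emptyset$. So we assume that $I\ne\emptyset$, which forces $L_k\ge1/c_0$. For a fixed unit vector $\vv$, the probability $p_j=\PP(\vg_j\vv\in B_j)$ does not depend on $\vv$ and is at least $ct_j$. Since $|I|\le L$ and $\prod_jt_j\ge\e^{-L}$,
\[
p:=\prod_{j\in I}p_j\ge\e^{-C_4L}.
\]
For fixed unit vectors $\vv,\vv'$, let $z=\vg_j\vv$, $z'=\vg_j\vv'$ and $\zeta=\E z\overline{z'}$, so that $|\zeta|=|\ip{\vv}{\vv'}|$. Suppose that $|\zeta|\le1/2$. The joint density of $(z,z')$, divided by the product of its marginals, is
\[
(1-|\zeta|^2)^{-d/2}\exp\Bigl(\frac d2\cdot\frac{2\re(\overline\zeta z\overline{z'})-|\zeta|^2(|z|^2+|z'|^2)}{1-|\zeta|^2}\Bigr).
\]
On $B_j\times B_j$, the average of this function at $(z,z')$ and $(-z,z')$ is at most $(1-|\zeta|^2)^{-1}\cosh(C|\zeta|)\le\e^{C_5|\zeta|^2}$. As $B_j$ is symmetric, we obtain
\begin{equation}\label{eq:pair}
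\PP(z\in B_j,\ z'\in B_j)\le p_j^2\,\e^{C_5|\zeta|^2}.
\end{equation}

Define
\[
Z:=\frac1{p\,|\mathcal S|}\,\#\{S\in\mathcal S:\ S\text{ is flat and }\vg_j\vx^S\in B_j\text{ for all }j\in I\}.
\]
The rows in $I$ are independent of the vectors $\vx^S$, so $\E Z\ge0.99$. To bound $\E Z^2$, we use \eqref{eq:pair} for pairs with correlation at most $1/2$, and bound the joint probability by $p$ for all other pairs. With $\rho$ as in Lemma \ref{lem:overlap}, this gives
\[
\E Z^2\le\E\,\e^{C_5L\rho^2}+p^{-1}\PP(\rho>1/2)\le1+\frac{C_3C_5c_0}{c_3-C_5c_0}+C_3\e^{-(c_3/4-C_4c_0)L_k}.
\]
In the second step we integrated the tail bound of Lemma \ref{lem:overlap}, assuming $C_5c_0<c_3$. Since $L_k\ge1/c_0$, the right side is at most $1.02$ for a sufficiently small absolute constant $c_0$. Hence $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge0.95$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:real} and Corollary \ref{cor:complex}}

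\begin{proof}
(a) If $\norm{\vb}_0\ge K$, then $\Lambda_m(R)>0$ for all $R>0$. Part (i) of the corresponding theorem, with $L=m$ and $\eta_k=0$, gives $\x=\vx_0$ for every $k$-sparse $\vx_0$.

If $\norm{\vb}_0<K$, let $\vA$ be any matrix. The $K-1$ real linear equations $\chi(\vg_j\vx)=0$, $j<K$, have a unit solution $\vx\in\F^{[k]}$, and $\mu_j=0$ for $j\ge K$. By \eqref{eq:idR} and \eqref{eq:idC}, we have $\M(\vx)=\M(-\vx)$ for $\F=\R$, and $\M(\iu\vx)=\M(-\iu\vx)$ for $\F=\C$.

(b) Applying the hypothesis to the $\lceil m/2\rceil$ smallest entries gives $b_j^*\ge\alpha/\sqrt m$ for all $j\le\lfloor m/2\rfloor+1$. We use part (i) of the theorems with $L=m/8$ and with $k'=\min\{2k,n\}$ in place of $k$. For large $C$ we have $dk'+\lfloor L\rfloor\le m/4$, so \eqref{eq:trim} yields
\[
\Lambda_L(R)\ge\min\{\alpha,R\}/(2\e).
\]
The complex statement now follows from \eqref{eq:double}. In the real case, the error is at most $C\eta_{k'}$ unless $\eta_{k'}\ge c\Lambda_L(R)$, in which case $\min\{\alpha,R\}\le C\eta_{k'}$. If the constant in the proviso is small enough, this forces $R\le C\eta_{k'}$. The error is then at most $C\eta_{k'}+2R\lesssim\eta_{k'}$ as well, and \eqref{eq:double} completes the proof.
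\end{proof}

\appendix
\section{Supporting lemmas}

The results in this appendix are standard.

\begin{lem}\label{lem:gauss}
Let $\bm G\in\R^{N\times s}$, $s\le N$, have independent standard normal entries, and let $t\ge0$. Each of the inequalities
\[
s_{\max}(\bm G)\le\sqrt N+\sqrt s+t,\qquad s_{\min}(\bm G)\ge\sqrt N-\sqrt s-t
\]
for its extreme singular values holds with probability at least $1-\e^{-t^2/2}$. Consequently, if $s\le n$ and $Cs\log(\e n/s)\le N\le m$, then with probability at least $1-\e^{-cN}$,
\[
\sum_{j\le N}|\vg_j\vx|^2\le4N\norm{\vx}_2^2\qquad\text{for all $s$-sparse }\vx\in\F^n .
\]
\end{lem}

\begin{proof}
The first statement is \cite[Theorem II.13]{DS}. For the second, take $t=\sqrt N/5$, note that $s\le N/25$, and use a union bound over the supports. In the complex case, apply this to the real and imaginary parts and use $1.4\sqrt2<2$.
\end{proof}

\begin{lem}\label{lem:pz}
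If $Q$ is a real polynomial of degree at most $2$ in jointly Gaussian variables, then $\PP(Q^2\ge\frac14\E Q^2)\ge1/144$.
\end{lem}

\begin{proof}
Gaussian hypercontractivity \cite[Theorem 5.10]{Janson} gives $\E Q^4\le81(\E Q^2)^2$. Apply the Paley--Zygmund inequality to $Q^2$.
\end{proof}

\begin{lem}[\cite{Warren,GJ}]\label{lem:warren}
Let $N\ge v$. Any $N$ real polynomials of degree at most $D$ in $v$ real variables realize at most $(8\e DN/v)^v$ sign vectors in $\{-1,0,1\}^N$.
\end{lem}

\begin{lem}\label{lem:count}
Let $\Theta$ be countable. For $j\in[m]$ and $\theta\in\Theta$, let $E_j(\theta)$ be an event that depends only on $\vg_j$ and has probability at least $p$. Suppose that, for every $\vA$, the vectors $(\bm1_{E_j(\theta)})_{j\le m}$ take at most $\Pi$ values as $\theta$ varies, where $\log\Pi\le p^2m/128$. Then, with probability at least $1-\e^{-p^2m/8}$, for every $\theta$ at least $pm/2$ of the events $E_j(\theta)$ occur.
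\end{lem}

\begin{proof}
Let $Y=\sup_\theta\sum_j(\PP(E_j(\theta))-\bm1_{E_j(\theta)})$. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\E Y\le2\sqrt{2m\log\Pi}\le pm/4$. Changing one row changes $Y$ by at most $1$. So the bounded differences inequality gives $\PP(Y>pm/2)\le\e^{-p^2m/8}$. See \cite{BLM} for these three inequalities.
\end{proof}

\end{document}
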